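\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\large CAN ONE CERTIFY THE SHAPE OF A POPULATION HISTORY?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Population size histories are usually fitted to sequence data within a class of piecewise constant or piecewise exponential functions, and the error bars presume that the truth lies in that class. We show that linked mutations make this presumption unnecessary. Every piecewise constant history is determined, among all histories within fixed size bounds, by a single polynomial moment of the mutation counts in four sequences. From $L$ independent loci we obtain a confidence band for the cumulative coalescence rate that is valid for all these histories. When the truth is piecewise constant, its width is $O(L^{-1/6})$ inside epochs and $O(L^{-1/10})$ at jumps. Neither exponent can be improved in general. With two sequences per locus, the width is at least of order $\log\log L/\log L$. Up to a factor $L^{o(1)}$, the upper bounds extend to exponential epochs, and also to a single chromosome under the full coalescent with recombination.
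\end{abstract}

\section{Introduction}

Much of what is believed about the past size of populations comes from fitting a history with a few epochs to present day genomes. A good fit shows that the fitted history could have produced the data. It does not show that a very different history could not. The dispute over a reported ancient human bottleneck~\cite{Hu,Deng} turns on this distinction. A recent review~\cite{Gut} names the limits of data summaries, and the models that are never tried, as the two blind spots of the subject.

Kim, Mossel, R\'acz and Ross~\cite{KMRR} gave confidence intervals that avoid the difficulty. Their intervals cover the harmonic mean population size over a time window, hold without any smoothness assumption, and come with matching lower bounds. However, they are computed from exact coalescence times, which are never observed. Those authors asked for analogous upper and lower bounds for sequence data.

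One might expect only a discouraging answer. Mutations reveal coalescence times through a Poisson mixture, and undoing such a mixture normally takes a sample that is exponentially large in the desired accuracy. We show that this is what happens with two sequences per locus. With four sequences, a polynomial sample suffices to confine the truth to a small neighborhood of a piecewise constant history, with no assumption on the shape of the alternatives, and we find the exponent.

\subsection{Inference from sequence data}

Let $N(t)$ be the size of a panmictic haploid population $t$ generations ago. Fix $0<N_-<N_+<\infty$. Let $\cH$ be the set of all measurable $N:[0,\infty)\to[N_-,N_+]$, identified when equal almost everywhere. In the coalescent each pair of lineages merges at rate $\lambda(t)=1/N(t)$. Our target is
\[
\Lambda_N(t)=\int_0^t \frac{ds}{N(s)} .
\]
The harmonic mean size over $[s,t]$ is $(t-s)/(\Lambda_N(t)-\Lambda_N(s))$. Thus a band for $\Lambda_N$ gives intervals of the kind studied in~\cite{KMRR} for all windows at once.

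Except in Theorem~\ref{thm:arg}, the data are $n$ sequences at each of $L$ independent nonrecombining loci. Mutations fall on the tree of each locus at a known rate $\mu>0$, and for each mutation we see which sequences carry it. Our upper bounds use only $n=4$ and the vector
\[
M=(M_1,M_2,M_3),
\]
where $M_i$ counts the mutations at a locus that are carried by exactly $i$ sequences. Two unphased diploid genomes with known ancestral alleles provide these counts.

Existing theory for sequence data mostly concerns the mean of such counts, the frequency spectrum. It does not determine an arbitrary history~\cite{MFP}, although for large enough $n$ it determines a history within a given piecewise family~\cite{BS}. Since the spectrum of any history can be fitted by a piecewise constant one~\cite{Rosen}, a fit is no evidence of piecewise constancy. Terhorst and Song~\cite{TS} proved a logarithmic minimax lower bound for unlinked sites, over a class containing severe bottlenecks, and pointed to linked sites as a source of further information. Higher moments of $M$ are statistics of linked sites.

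\subsection{Results overview and applications}

Call $N_*\in\cH$ an \emph{epoch model} if there are times $0<\tau_1<\dots<\tau_J$, with $J\geq0$, such that $1/N_*$ is a polynomial on each of the $J+1$ resulting intervals, and adjacent polynomials differ. The last polynomial is necessarily constant. Every piecewise constant history is an epoch model. Put
\[
d(t)=\min\{1,|t-\tau_1|,\dots,|t-\tau_J|\}.
\]
Constants $C,c>0$ may change from line to line. They may depend on $N_*$, on a time horizon $T$, and on the other fixed parameters, but never on $L$ or on the competing history $N$.

\begin{theorem}\label{thm:cert}
For every epoch model $N_*$ there is a polynomial $\Psi$ in three variables such that $\E_{N_*}\Psi(M)=0$ and, for every $T>0$ and every $N\in\cH$,
\[
\int_0^T d(t)^2\bigl(\Lambda_N(t)-\Lambda_{N_*}(t)\bigr)^2\,dt\leq C\,\E_N\Psi(M).
\]
In particular, $\E_N\Psi(M)>0$ for every history $N\neq N_*$.
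\end{theorem}

Four sequences suffice whatever the number of epochs. The theorem leads to a confidence band that needs no knowledge of the epochs, or even of their existence.

\begin{theorem}\label{thm:band}
Let $0<\alpha<1$. From four sequences at $L$ independent loci one can construct intervals $B(t)$, $t\geq0$, with the following properties.
\begin{enumerate}
\item[(i)] Under every $N\in\cH$, with probability at least $1-\alpha$, we have $\Lambda_N(t)\in B(t)$ for all $t$.
\item[(ii)] Under every epoch model $N_*$, with probability at least $1-\alpha$, the lengths satisfy
\begin{equation}\label{eq:width}
|B(t)|\leq C\min\bigl\{L^{-1/6}d(t)^{-2/3},\;L^{-1/10}\bigr\}\qquad\text{for all }t\leq T.
\end{equation}
\item[(iii)] If, on its bounded epochs, $1/N_*$ is allowed to be any finite linear combination of functions $t^ie^{\gamma t}$ with $\gamma$ real, then (ii) holds with an extra factor $L^{o(1)}$.
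\end{enumerate}
\end{theorem}

Part (iii) covers piecewise exponential growth and decline. For the lower bounds we use the testing formulation of~\cite{KMRR}. Say that $N$ is \emph{indistinguishable} from $N_*$ if, when each has prior probability $1/2$, every classifier based on all the data errs with probability at least $0.45$.

\begin{theorem}\label{thm:lower}
Fix $n\geq2$, $t>0$, and any history with $N_-<\inf N_*\leq\sup N_*<N_+$. In each case below, for all large $L$ some $N\in\cH$ is indistinguishable from $N_*$ and has $|\Lambda_N(t)-\Lambda_{N_*}(t)|\geq c\,w_L$.
\begin{enumerate}
\item[(i)] Always, with $w_L=L^{-1/6}$.
\item[(ii)] If $1/N_*$ jumps at $t$ from a constant $\lambda_1$ to a different constant $\lambda_2$, with $w_L=L^{-1/8}$.
\item[(iii)] If moreover $|\lambda_1-\lambda_2|$ is at most a certain absolute constant times the distance between $\{\lambda_1,\lambda_2\}$ and $\{1/N_+,1/N_-\}$, with $w_L=L^{-1/10}$.
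\item[(iv)] If $n=2$, with $w_L=\log\log L/\log L$.
\end{enumerate}
\end{theorem}

Indistinguishable histories give data laws within total variation distance $0.1$. Hence any interval with $95\%$ coverage on $\cH$ has length at least $c\,w_L$ with probability at least $0.8$ under $N_*$. So the exponent $1/6$ in~\eqref{eq:width} is optimal, the uniform exponent $1/10$ is optimal over epoch models, and no fixed larger sample improves either. Table~\ref{tab} compares the kinds of data.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|}
\hline
Data at each locus & Loci needed for width $\eps$\\
\hline
An exact pairwise coalescence time~\cite{KMRR} & order $\eps^{-2}$\\
Four sequences, or any fixed larger number & order $\eps^{-6}$\\
Two sequences & at least $\exp\bigl(c\,\eps^{-1}\log(1/\eps)\bigr)$\\
\hline
\end{tabular}
\caption{The cost of a $95\%$ interval for $\Lambda_N(t)$ that is valid on all of $\cH$, when the truth is piecewise constant, lies strictly between $N_-$ and $N_+$, and does not jump at $t$.}
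\label{tab}
\end{table}

As an application, consider the out-of-Africa scenario of Li and Durbin~\cite{LD} analyzed in~\cite{KMRR}. It has four constant epochs, with a tenfold change at a time $\tau$ about $100{,}000$ years ago. To establish that this change was sudden, one wants the mean sizes over $[\tau-s,\tau]$ and $[\tau,\tau+s]$ for small $s$. By Theorem~\ref{thm:band}, both are obtained with vanishing relative error as soon as $s\gg L^{-1/10}$. This rules out all more gradual explanations in $\cH$, including those nobody thought to fit.

The upper bounds do not depend on the idealization of independent loci.

\begin{theorem}\label{thm:arg}
Suppose that four copies of one chromosome of length $L$ are sampled under the coalescent with recombination. The mutation rate per unit length is known, and the recombination rate is an unknown constant in $[\rho_-,\rho_+]\subset(0,\infty)$. Then there is a band, based on the positions and allele counts of the mutations, that satisfies Theorem~\ref{thm:band}(i), and satisfies (ii) with an extra factor $L^{o(1)}$.
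\end{theorem}

\subsection{Organization of the paper}

Section~\ref{sec:band} describes the band and its relation to earlier work. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, Section~\ref{sec:upper} proves Theorems~\ref{thm:cert} and~\ref{thm:band}, and Section~\ref{sec:arg} proves Theorem~\ref{thm:arg}. We close with limitations and open problems.

\section{A Simple Confidence Band}\label{sec:band}

Let $t_1<t_2<t_3$ be the coalescence times of four lineages, and let
\[
m_{ij}(N)=\E_N\,t_1^it_2^j .
\]
These moments have unbiased estimators. Given a polynomial $f$ in two variables, write $H=(\ell_1+2\ell_2+3\ell_3)/4$ and set
\begin{equation}\label{eq:F}
F(\ell_1,\ell_2,\ell_3)=\tfrac32 f(H-\ell_2-\ell_3,\,H-\ell_3)-\tfrac12 f(H-\ell_2-2\ell_3,\,H).
\end{equation}
Expand $F$ in monomials and replace each power $\ell_i^a$ by $M_i(M_i-1)\cdots(M_i-a+1)/\mu^a$. Call the result $\Psi_f(M)$, and write $\Psi_{ij}$ when $f=t_1^it_2^j$.

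\begin{lemma}\label{lem:unbiased}
For all $N\in\cH$ we have $\E_N\Psi_f(M)=\E_Nf(t_1,t_2)$. If $i+j=k\geq1$, then $\E_N\Psi_{ij}(M)^2\leq(C^kk!)^2$, with $C$ depending only on $\mu$ and $N_+$.
\end{lemma}

The band is constructed in three steps.
\begin{enumerate}
\item For $i+j=k\geq1$, let $\widehat m_{ij}$ be the average of $\Psi_{ij}(M)$ over the loci. By Lemma~\ref{lem:unbiased} its root mean squared error is at most $\sigma_{ij}=C^kk!\,L^{-1/2}$ on $\cH$.
\item Keep the histories that are compatible with these estimates:
\[
\cC=\bigl\{N\in\cH:\ |\widehat m_{ij}-m_{ij}(N)|\leq 2^{i+j}\sigma_{ij}/\sqrt\alpha\ \text{ whenever } i+j\geq1\bigr\}.
\]
\item Let $B(t)$ be the smallest closed interval containing $\{\Lambda_N(t):N\in\cC\}$.
\end{enumerate}

By Chebyshev's inequality the true history is excluded from $\cC$ with probability at most $\alpha\sum_{k\geq1}(k+1)4^{-k}<\alpha$. This proves Theorem~\ref{thm:band}(i). The width is controlled by the following deterministic statement.

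\begin{proposition}\label{prop:mod}
For every epoch model $N_*$ there is an integer $k_*$ with the following property. If $N\in\cH$ and $|m_{ij}(N)-m_{ij}(N_*)|\leq\eps$ for all $i+j\leq k_*$, then
\[
|\Lambda_N(t)-\Lambda_{N_*}(t)|\leq C\min\bigl\{(\eps/d(t)^2)^{1/3},\,\eps^{1/5}\bigr\}\qquad\text{for all }t\leq T.
\]
\end{proposition}

The reason for using four sequences is that $\binom42=2\binom32$. Put $U=e^{-3\Lambda_N}$. The density of $(t_1,t_2)$ at $u<v$ is
\begin{equation}\label{eq:iid}
6\lambda(u)U(u)^2\cdot3\lambda(v)\frac{U(v)}{U(u)}=2\,U'(u)U'(v).
\end{equation}
Thus $t_1$ and $t_2$ are the minimum and maximum of two independent variables with survival function $U$. Their moments therefore include integrals of \emph{squares} of linear expressions in $U$. Rapid oscillations cancel in a linear statistic, but not in a square. A bump of height and width $w$ contributes about $w^3$ to such an integral, and comparing this with the noise $L^{-1/2}$ explains the exponent $1/6$.

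\begin{remark}
The constant case is explicit. For every real $\beta$, \eqref{eq:iid} gives
\[
\int_0^\infty\Bigl(U(u)-\beta\int_u^\infty U\Bigr)^2du=\E t_1-\beta\,\E t_1t_2+\frac{\beta^2}{6}\,\E\, t_1^2(3t_2-t_1).
\]
Hence $3(\E t_1t_2)^2\leq2\,\E t_1\cdot\E\,t_1^2(3t_2-t_1)$, with equality exactly when $N$ is constant. This plays the role of the isoperimetric inequality, by which one can hear that a drum is circular~\cite{Kac}. Theorem~\ref{thm:cert} supplies an extremal inequality for every epoch model.
\end{remark}

\subsection{Related theoretical work}

The analysis of exact coalescence times in~\cite{KMRR} was sharpened by Johndrow and Palacios~\cite{JP} and extended to subdivided populations in~\cite{KKMMR}. With two sequences our problem is Poisson demixing, where logarithmic rates are classical~\cite{Hen}. Theorem~\ref{thm:lower}(iv) is a local version of that phenomenon, included for comparison. In familiar linear problems, intervals valid over a large class cannot be much shorter at its simple members~\cite{Low}. The quadratic dependence in~\eqref{eq:iid} is what allows this here.

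Several ingredients have precedents. Certifying a finitely supported measure by the vanishing expectation of a square is classical; see Lindsay~\cite{Lin}. Too and Lin~\cite{TL} characterized the uniform and exponential laws by moments of order statistics. Writing the squared defect in a differential equation as an expectation over two independent copies is the idea behind kernel Stein discrepancies~\cite{LLJ}. Batenkov~\cite{Bat} reconstructs piecewise solutions of linear differential equations from moments, using an operator multiplied by a polynomial that vanishes at the breakpoints. Our operator $\cL_0$ is essentially the adjoint of his. In that work the unknown function is assumed to have the piecewise form, whereas our competitor $N$ is arbitrary. The lower bounds match iterated integrals of paths, in the sense of Chen~\cite{Chen}.

\section{Proof of Lower Bounds}\label{sec:lower}

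Write $\chi^2(P,Q)=\sum_z(P(z)-Q(z))^2/Q(z)$. We use the standard bounds
\begin{equation}\label{eq:metrics}
d_{TV}(P^{\otimes L},Q^{\otimes L})\leq\min\Bigl\{L\,d_{TV}(P,Q),\ \sqrt{L\,\chi^2(P,Q)}\Bigr\},
\end{equation}
and the fact that applying a common Markov kernel cannot increase $\chi^2$. The Bayes error is $(1-d_{TV})/2$.

\subsection{Histories that differ on a short window}

\begin{lemma}\label{lem:window}
Let $k\in\{2,3,4\}$ and let $I\subset[0,T]$ be an interval of length $w\leq1$. Suppose that $N,N_*\in\cH$ satisfy $\Lambda_N=\Lambda_{N_*}$ outside the interior of $I$, and that
\begin{equation}\label{eq:match}
\int_Iu^i\bigl(\Lambda_N(u)^j-\Lambda_{N_*}(u)^j\bigr)\,du=0\qquad\text{whenever }i+j<k.
\end{equation}
Then the laws of the data at one locus satisfy $\chi^2(\p_N,\p_{N_*})\leq Cw^{2k+2}$.
\end{lemma}

\begin{proof}
Consider the Markov chain that records the sequence of mergers so far, and the number of mutations so far carried by each proper subset of the sample. The histories agree after $T$, so it suffices to compare its laws at time $T$. Its generator is $A+\lambda(u)A'$, where $A$ (mutation) and $A'$ (merging) are fixed matrices with bounded absolute row sums. Its transition matrix across $I$ is
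\begin{equation}\label{eq:dyson}
\sum_{l\geq0}\int_{u_1<\dots<u_l\text{ in }I}\ \prod_{a=1}^l\bigl(A+\lambda(u_a)A'\bigr)\,du .
\end{equation}

We claim that the terms with $l\leq k$ agree for the two histories. Take a word of length $l$ with $r$ letters $A$, and integrate out the times of the letters $A'$. A run of $e$ such letters between times $u<v$ gives $(\Lambda(v)-\Lambda(u))^e/e!$. What remains is the integral over $u_1<\dots<u_r$ of a polynomial of degree at most $l-r$ in $\Lambda(u_1),\dots,\Lambda(u_r)$. Its coefficients depend only on the values of $\Lambda$ at the ends of $I$. A monomial involving at most one variable yields a combination of the integrals $\int_Iu^i\Lambda^j$ with $i+j<l$. A monomial involving two variables requires $l=4$ and $r=2$, and yields $(\int_I\Lambda)^2/2$. The claim follows from~\eqref{eq:match}.

Let $Q=|A|+|A'|/N_-$, with absolute values taken entrywise. The $l$th term of~\eqref{eq:dyson} is entrywise at most $(wQ)^l/l!$ in absolute value. So the two transition matrices across $I$ differ by at most $2w^{k+1}e^Q$, and those across $[0,T]$ by at most $2w^{k+1}e^{(T+1)Q}$. Reaching a state $z$ with $m$ mutations takes at least $m$ steps. Therefore
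\[
|\p_N(z)-\p_{N_*}(z)|\leq w^{k+1}C^{m+1}/m! .
\]
On the other hand, if $z$ is reachable, then with probability at least $c$ exactly its mergers occur by time $T$, at times separated from each other and from $0,T$ by at least $T/(2n)$. All branch lengths are then in $[T/(2n),T]$, and the Poisson formula gives $\p_{N_*}(z)\geq c^{m+1}/m!$. There are at most $C(m+1)^{2^n}$ states with $m$ mutations. Hence $\chi^2\leq w^{2k+2}\sum_mC^{m+1}/m!$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (i).} Fix a Lipschitz function $h$ supported in $[-1,1]$, with $\int h=0$ and $h(0)\neq0$. Set $\Lambda_N(u)=\Lambda_{N_*}(u)+w\,h((u-t)/w)$ for small $w$. If the Lipschitz constant of $h$ is small, then $N\in\cH$. Lemma~\ref{lem:window} with $k=2$ gives $\chi^2\leq Cw^6$. Take $w=cL^{-1/6}$ and use~\eqref{eq:metrics}.

\smallskip
\emph{Parts (ii) and (iii).} Let $h$ be Lipschitz on $[0,1]$, with $h(1)=0$ and $h(0)\neq0$. Modify $\Lambda_{N_*}$ on $[t-w,t+w]$ by setting
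\[
\Lambda_N(t+ws)=\Lambda_{N_*}(t)+w\Bigl(\frac{\lambda_1+\lambda_2}2\,s+\frac{\lambda_2-\lambda_1}2\bigl(|s|+h(|s|)\bigr)\Bigr),\qquad|s|\leq1 .
\]
Taking $h=0$ would give $\Lambda_{N_*}$. Condition~\eqref{eq:match} holds if $\int_{-1}^1s^i\bigl((|s|+h(|s|))^j-|s|^j\bigr)ds=0$ for $i+j<k$, which is automatic for odd $i$. With integrals over $[0,1]$, the conditions for $k=3$ are
\begin{equation}\label{eq:k3}
\int h=0,\qquad\int(2sh+h^2)=0,
\end{equation}
and $k=4$ requires in addition
\begin{equation}\label{eq:k4}
\int s^2h=0,\qquad\int(3sh^2+h^3)=0 .
\end{equation}
Let $z$ be Lipschitz, with $z(0)>0$, $z(1)=0$, $\int z=0$ and $\int sz\neq0$. Then
\[
h=-\frac{2\int sz}{\int z^2}\,z
\]
solves~\eqref{eq:k3}. By taking $z$ to be a small perturbation of a function with $\int sz=0$, we make $h'$ small enough that $N\in\cH$. Now $\chi^2\leq Cw^8$, which proves (ii).

For (iii), let $Z$ be the convex set of Lipschitz $z$ with $z(0)>0$, $z(1)=0$ and $\int z=\int s^2z=0$. For $z\in Z$, the function $h$ above solves~\eqref{eq:k4} if
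\[
\Gamma(z):=3\int sz^2\int z^2-2\int sz\int z^3=0 .
\]
By linear independence of the functionals involved, $\int sz$ takes every real value on $Z$. Where it vanishes, $\Gamma>0$. Next take $z\in Z$ with $\int sz>0$. Add the spike $K(1-K^{5/2}s)_+$, and restore the two integral constraints by a correction of size $O(K^{-3/2})$. As $K\to\infty$ we have $\int z^3\to\infty$, while the other three integrals in $\Gamma$ converge to their original values. So $\Gamma$ also takes negative values on $Z$.

By convexity $\Gamma$ has a zero in $Z$, and there $\int sz\neq0$. This gives one fixed $h$ satisfying~\eqref{eq:k3} and~\eqref{eq:k4}, with $h(0)\neq0$. It changes the coalescence rate by at most $|\lambda_1-\lambda_2|\,\|h'\|_\infty/2$, so $N\in\cH$ under the hypothesis of (iii). Now $\chi^2\leq Cw^{10}$, which proves (iii).

\smallskip
\emph{Part (iv).} Let $r=\lceil\log L/\log\log L\rceil$ and $w=t/(2r+1)$, and define
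\[
\xi(u)=c\binom{2r}{r}^{-1}\sum_{i=0}^{2r}(-1)^i\binom{2r}{i}\Bigl(\frac w2-|u-t-(i-r)w|\Bigr)_+ .
\]
The tents have disjoint interiors. Thus $\xi$ is supported in $[t/2,3t/2]$, $|\xi'|\leq c$, and $\|\xi\|_\infty=|\xi(t)|=cw/2$. For small $c$, the equation $e^{-\Lambda_N}=e^{-\Lambda_{N_*}}+\xi$ defines $N\in\cH$, and $|\Lambda_N(t)-\Lambda_{N_*}(t)|\geq cw/2$.

With two sequences the total number of mutations is sufficient. For a set $E$ of integers let $\Phi(u)=\p(\mathrm{Poisson}(2\mu u)\in E)$, so that $|\Phi^{(j)}|\leq(4\mu)^j$. Then $\p_N(E)-\p_{N_*}(E)=\int\Phi'\xi$. This is an integral of finite differences of $\Phi'$ of order $2r$ and step $w$. Its absolute value is therefore at most $C(4\mu w)^{2r}=L^{-2+o(1)}$, and~\eqref{eq:metrics} completes the proof. \qed

\section{Certifying the Population Shape}\label{sec:upper}

Throughout this section $U=e^{-3\Lambda_N}$, $U_*=e^{-3\Lambda_{N_*}}$ and $\delta=U-U_*$. These functions are Lipschitz and decay exponentially, uniformly over $\cH$. Unmarked integrals are over $(0,\infty)$, and $\|\cdot\|$ is the $L^2$ norm there.

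\subsection{What four sequences reveal}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Let $\ell_i$ be the total length of the branches with $i$ descendants. Given the tree, the $M_i$ are independent Poisson variables with means $\mu\ell_i$. So the conditional mean of $\Psi_f(M)$ is $F(\ell_1,\ell_2,\ell_3)$. Summing the four distances from leaf to root shows that $H=t_3$.

The topology is independent of the times. With probability $2/3$ the second merger involves the lineage created by the first. Then $(\ell_2,\ell_3)=(t_2-t_1,t_3-t_2)$, and
\[
F=\tfrac32f(t_1,t_2)-\tfrac12f(t_1+t_2-t_3,t_3).
\]
Otherwise $(\ell_2,\ell_3)=(2t_3-t_1-t_2,0)$ and $F=f(t_1+t_2-t_3,t_3)$. The weighted average of the two cases is $f(t_1,t_2)$.

For the second moment, $|\Psi_{ij}(M)|\leq(C|M|)^k$, where $|M|=M_1+M_2+M_3$. Given the tree, $|M|$ is Poisson with mean at most $4\mu t_3$, and
\begin{equation}\label{eq:tail}
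\p_N(t_3>u)\leq6e^{-u/N_+}.
\end{equation}
Hence $\E_Ne^{c|M|}\leq C$, and $\E_N|M|^{2k}\leq C^k(2k)!\leq(4C)^k(k!)^2$.
\end{proof}

We shall use operators of the form
\begin{equation}\label{eq:B}
\cB V(u)=q(u)V(u)+\int_u^\infty\kappa(u,v)V(v)\,dv,\qquad q,\kappa\text{ polynomials}.
\end{equation}

\begin{lemma}\label{lem:square}
Let $\cB$ be as in~\eqref{eq:B} and let $\psi$ be a polynomial. Each of $\|\cB U\|^2$ and $(\int\psi\delta)^2$ equals $\E_Nf(t_1,t_2)$ for a polynomial $f$ that does not depend on $N$.
\end{lemma}

\begin{proof}
By~\eqref{eq:iid}, we may take $t_1,t_2$ to be the minimum and maximum of independent variables $X,X'$ with survival function $U$. Put $K(u,x)=q(u)+\int_u^x\kappa(u,v)\,dv$. Then $\cB U(u)=\E[K(u,X);X>u]$. Multiplying by the same expression in $X'$ and integrating gives
\[
\|\cB U\|^2=\E\int_0^{t_1}K(u,t_1)K(u,t_2)\,du .
\]
Similarly, $(\int\psi\delta)^2=\E\,A(t_1)A(t_2)$ with $A(x)=\int_0^x\psi-\int\psi U_*$.
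\end{proof}

\subsection{Operators that annihilate an epoch model}

Let $\cL$ be a differential operator of order $m\geq1$ with polynomial coefficients. Associate with it the operator~\eqref{eq:B} in which $q$ is the leading coefficient of $\cL$ and
\[
\kappa(u,v)=\cL_v\frac{(v-u)^{m-1}}{(m-1)!}.
\]
If $g\in L^2$ and $G$ is its $m$-fold integral from $0$, then $\cL G(v)=q(v)g(v)+\int_0^v\kappa(u,v)g(u)\,du$. So for bounded, exponentially decaying $V$, Fubini's theorem gives
\begin{equation}\label{eq:dual}
\int V\,\cL G=\int g\,\cB V .
\end{equation}
Let $\Omega(u)=\prod_{j=1}^J(u-\tau_j)$. We call a differential operator \emph{monic} if its leading coefficient is $1$.

\begin{lemma}\label{lem:ann}
There are a monic differential operator $P$ of some order $p\geq1$ with polynomial coefficients, and a polynomial $b$, such that the operators $\cB_0,\cB_1$ associated with
\[
\cL_0G=P(\Omega^pG),\qquad\cL_1G=P(\Omega G'+bG)
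\]
satisfy $\cB_0U_*=\cB_1U_*=0$. Moreover, the kernel $\kappa$ of $\cB_1$ satisfies
\begin{equation}\label{eq:sign}
\kappa(\tau_j,\tau_j)/\Omega'(\tau_j)\geq2,\qquad j=1,\dots,J.
\end{equation}
\end{lemma}

\begin{proof}
Let $U_0,\dots,U_J$ be the entire functions that agree with $U_*$ on the successive epochs, and let $\cR=\mathbb R[u]$. Since $U_j'/U_j\in\cR$, the vectors $(U_j^{(i)}/U_j)_{0\leq j\leq J}$, for $i=0,1,\dots$, lie in $\cR^{J+1}$. This module is Noetherian, so one of the vectors is an $\cR$-linear combination of its predecessors. That gives a monic operator of some order $p$ annihilating every $U_j$. Let $P$ be $(-1)^p$ times its formal adjoint. Integration by parts on each epoch gives
\[
\int U_*\,P\varphi=\sum_{j=1}^J\nu_j(\varphi),\qquad\varphi\in C_c^\infty(0,\infty),
\]
where $\nu_j(\varphi)$ is a linear combination of $\varphi(\tau_j),\dots,\varphi^{(p-1)}(\tau_j)$. Clearly $\nu_j(\Omega^pG)=0$.

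Suppose that $\nu_j\neq0$ has exact order $s$. The functionals $G\mapsto\nu_j((u-\tau_j)^iG)$, for $0\leq i\leq s$, have exact orders $s-i$. So they span all functionals of order at most $s$ at $\tau_j$. The functional $G\mapsto\nu_j(\Omega G')$ is one of these, because $\Omega(\tau_j)=0$. Thus prescribing $b(\tau_j),\dots,b^{(s)}(\tau_j)$ suitably ensures $\nu_j(\Omega G'+bG)=0$ for all $G$. Hermite interpolation gives one $b$ that works for every $j$.

We now have $\int U_*\,\cL_iG=0$ for $i=0,1$ and all $G\in C_c^\infty(0,\infty)$. By~\eqref{eq:dual}, a distributional derivative of $\cB_iU_*$ vanishes, so $\cB_iU_*$ is a polynomial. It tends to zero at infinity, so it is zero.

Finally, near $\tau=\tau_j$ the equation $\cB_1U_*=0$ says that
\[
\Omega(u)U_*(u)-\int_\tau^u\kappa(u,v)U_*(v)\,dv
\]
equals a fixed polynomial in $u$. By analytic continuation this remains true when $U_*$ is replaced by $U_{j-1}$ or by $U_j$. So $W=U_j-U_{j-1}$ satisfies $\Omega(u)W(u)=\int_\tau^u\kappa(u,v)W(v)\,dv$. Since $U_*$ is continuous and adjacent rates differ, $W$ has a zero of finite order $e\geq1$ at $\tau$. Comparing leading terms gives $\kappa(\tau,\tau)=(e+1)\Omega'(\tau)$.
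\end{proof}

\subsection{A stability estimate}

Write the kernel of $\cB_1$ as $\kappa(u,v)=\sum_{i=0}^pu^i\kappa_i(v)$. Let $\mathcal A$ be the finite list of polynomials consisting of $\kappa_0,\dots,\kappa_p$ and of $Pu^i$ for $0\leq i<p(J+1)$. Define $\eta\geq0$ by
\begin{equation}\label{eq:eta}
\eta^2=\|\cB_0\delta\|^2+\|\cB_1\delta\|^2+\sum_{\psi\in\mathcal A}\Bigl(\int\psi\delta\Bigr)^2 .
\end{equation}

\begin{proposition}\label{prop:stab}
For every $T>0$ we have $\int_0^T\Omega^2\delta^2\leq C\eta^2$.
\end{proposition}

\begin{proof}
We may assume that $T>\tau_j+1$ for all $j$. Let $I_j=[\tau_j-h,\tau_j+h]$, where $h>0$ is small enough that these intervals are disjoint and lie in $(0,T)$. Its value is fixed at the end of the proof. Let $I_j'$ be the middle half of $I_j$. Constants written $C_0$ do not depend on $h$.

\smallskip
\emph{Away from the change times.} Let $\chi\in L^2$ be supported in $[0,T]$ and of class $C^p$ on each $I_j'$. Put $\|\chi\|_*=\|\chi\|+\sum_j\|\chi\|_{C^p(I_j')}$. We claim that
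\begin{equation}\label{eq:test}
\Bigl|\int\chi\delta\Bigr|\leq C\eta\,\|\chi\|_* .
\end{equation}
Solve $P\varphi=\chi$ backwards from $T$, with $\varphi=0$ on $[T,\infty)$. Since $P$ is monic, the norms of $\varphi$ in the Sobolev space $H^p(0,T)$ and in each $C^{2p}(I_j')$ are at most $C\|\chi\|_*$. Let $\pi$ be the polynomial of degree less than $p(J+1)$ whose derivatives of orders $0,\dots,p-1$ agree with those of $\varphi$ at $0,\tau_1,\dots,\tau_J$. Its coefficients are bounded by $C\|\chi\|_*$. Set
\[
G=(\varphi-\pi)/\Omega^p,\qquad g=G^{(p)} .
\]
By Taylor's formula with integral remainder, $G$ is of class $C^p$ on each $I_j'$, with norm at most $C\|\chi\|_*$. On the rest of $[0,T]$, $\Omega$ is bounded away from zero. On $[T,\infty)$, $G=-\pi/\Omega^p$ is a rational function that is $O(u^{p-1})$, so $g=O(u^{-p-1})$. Altogether $\|g\|\leq C\|\chi\|_*$. Also $G$ and its first $p-1$ derivatives vanish at $0$. Since $\chi=\cL_0G+P\pi$, identity~\eqref{eq:dual} gives
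\[
\int\chi\delta=\int g\,\cB_0\delta+\int(P\pi)\,\delta,
\]
and~\eqref{eq:test} follows.

Apply~\eqref{eq:test} first with $\chi$ equal to $\delta$ on $[0,T]\setminus\bigcup_jI_j$ and zero elsewhere. This gives
\begin{equation}\label{eq:away}
\int_{[0,T]\setminus\bigcup_jI_j}\delta^2\leq C\eta^2 .
\end{equation}
Next let $R_i(u)=\int_u^\infty\kappa_i\delta$, so that $|R_i(0)|\leq\eta$. Taking $\chi=\kappa_i\mathbf 1_{[0,\tau_j\pm h]}$ gives
\begin{equation}\label{eq:ends}
|R_i(\tau_j\pm h)|\leq C\eta .
\end{equation}

\smallskip
\emph{Near a change time.} Fix $j$, put $x=u-\tau_j$, and let $\|\cdot\|_j$ be the norm of $L^2(I_j)$. Define
\[
y=\sum_{i=0}^pu^iR_i,\qquad R=\sum_{i=0}^p|R_i|,\qquad a(u)=\frac{x\,\kappa(u,u)}{\Omega(u)} .
\]
By~\eqref{eq:sign}, $0\leq a\leq C_0$ on $I_j$ when $h$ is small. We have $\cB_1\delta=\Omega\delta+y$ and $|y'+\kappa(u,u)\delta|\leq C_0R$. Consequently
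\[
(xy^2)'\geq(1+2a)y^2-2a\,y\,\cB_1\delta-C_0h\,|y|R\qquad\text{on }I_j .
\]
Integrate over $I_j$ and bound the boundary terms by~\eqref{eq:ends}. This gives $\|y\|_j^2\leq C\eta^2+C_0\|y\|_j(\eta+h\|R\|_j)$, and hence
\begin{equation}\label{eq:y}
\|\Omega\delta\|_j\leq\eta+\|y\|_j\leq C\eta+C_0h\|R\|_j .
\end{equation}
In the same way, integrate $(xR_i^2)'=R_i^2-2x\,R_i\kappa_i\delta$ and use $|x|\leq C_0|\Omega|$ on $I_j$. This gives $\|R_i\|_j^2\leq C\eta^2+C_0\|R_i\|_j\|\Omega\delta\|_j$, and hence
\[
\|R\|_j\leq C\eta+C_0\|\Omega\delta\|_j .
\]
Substitute this into~\eqref{eq:y} and fix $h$ so that $C_0^2h\leq1/2$. We obtain $\|\Omega\delta\|_j\leq C\eta$. Together with~\eqref{eq:away}, this proves the proposition.
\end{proof}

\subsection{Bounds for epoch models}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
By Lemma~\ref{lem:ann}, $\cB_i\delta=\cB_iU$. So Lemmas~\ref{lem:square} and~\ref{lem:unbiased} give a polynomial $f$, independent of $N$ and $T$, with
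\begin{equation}\label{eq:etaf}
\eta^2=\E_Nf(t_1,t_2)=\E_N\Psi_f(M).
\end{equation}
This vanishes at $N=N_*$. On $[0,T]$ we have $d\leq C|\Omega|$ and $|\Lambda_N-\Lambda_{N_*}|\leq C|\delta|$. Now apply Proposition~\ref{prop:stab}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mod}]
Let $k_*$ be the degree of $f$ in~\eqref{eq:etaf}. Then $\eta^2=\E_Nf-\E_{N_*}f\leq C\eps$. Let $w=|\delta(t)|\leq1$. Since $\delta$ is Lipschitz, $|\delta|\geq w/2$ on $[t,t+l]$, where $l=cw\leq1$. On at least half of this interval $d\geq l/(4J+1)$. If $d(t)\geq2l$, then also $d\geq d(t)/2$ on all of it. So Proposition~\ref{prop:stab}, with horizon $T+1$, gives
\begin{equation}\label{eq:point}
w^3\bigl(w+d(t)\bigr)^2\leq C\eta^2 .
\end{equation}
Both asserted bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}(ii)]
On the event $N_*\in\cC$, every $N\in\cC$ satisfies
\begin{equation}\label{eq:close}
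|m_{ij}(N)-m_{ij}(N_*)|\leq C^kk!\,L^{-1/2},\qquad k=i+j\geq1.
\end{equation}
Apply Proposition~\ref{prop:mod} with $\eps=CL^{-1/2}$.
\end{proof}

\subsection{Bounds for exponential epochs}

Here the natural certificate is not a polynomial. We truncate its Taylor series in a way that treats the unbounded last epoch exactly.

\begin{proof}[Proof of Theorem~\ref{thm:band}(iii)]
We may assume $J\geq1$. Let $\cR$ be the real algebra generated by $u$ and the finitely many exponentials that occur. It is Noetherian and closed under $D=d/du$. Let $\beta$ be the value of $3/N_*$ on the last epoch. Apply the first argument of Lemma~\ref{lem:ann} to the functions $(D+\beta)U_j\in\cR U_j$. It produces an operator of the form $P=(D-\beta)\widetilde P$, with $\widetilde P$ monic over $\cR$. Choose the polynomial $b$ as before, so that $\int U_*\,\cL_iG=0$ for $G\in C_c^\infty(0,\infty)$.

Replace the coefficients of $\widetilde P$ by their Taylor polynomials of degree $r$ at $0$, keeping $\Omega$ and $b$. This defines $P_r$, $\cL_{i,r}$, $\cB_{i,r}$, and $\eta_r$ as in~\eqref{eq:eta}. On a fixed compact interval, the truncation errors and any fixed number of their derivatives are at most $C^r/r!$. We claim that
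\begin{equation}\label{eq:approx}
\|\cB_{i,r}U_*\|\leq C^r/r!,\qquad i=0,1 .
\end{equation}

Because of the factor $D-\beta$, we have $\int U_*\,\cL_{i,r}G=0$ for $G\in C_c^\infty(\tau_J,\infty)$. As in Lemma~\ref{lem:ann}, it follows that $\cB_{i,r}U_*=0$ on $(\tau_J,\infty)$. The kernel of $\cB_{i,r}$ has the form $(\partial_v-\beta)\widetilde\kappa_r(u,v)$. So for all $u$,
\begin{equation}\label{eq:finite}
\cB_{i,r}U_*(u)=q(u)U_*(u)+\int_u^{\tau_J}U_*(v)(\partial_v-\beta)\widetilde\kappa_r(u,v)\,dv-\widetilde\kappa_r(u,\tau_J)U_*(\tau_J).
\end{equation}
As $r\to\infty$ this converges on compact sets, with error $C^r/r!$, to a continuous function that vanishes beyond $\tau_J$. Passing to the limit in~\eqref{eq:dual}, with $G\in C_c^\infty(0,\infty)$, shows that this function is a polynomial. Hence it is zero, which proves~\eqref{eq:approx}.

The vanishing of the limit in~\eqref{eq:finite} also gives~\eqref{eq:sign} for the limiting kernel, by the last argument of Lemma~\ref{lem:ann}. The constants in the proof of Proposition~\ref{prop:stab} depend on $P$ only through its order, bounds on finitely many derivatives of its coefficients on $[0,T]$, and the inequality $a\geq0$ on the intervals $I_j$. These are uniform for large $r$. Therefore~\eqref{eq:point} holds with $\eta_r$ in place of $\eta$, with a constant independent of $r$.

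Let $f_r$ be the polynomial of Lemma~\ref{lem:square} representing~\eqref{eq:eta} for $P_r$, but with $\cB_{i,r}U$ in place of $\cB_{i,r}\delta$. Then
\[
\eta_r^2\leq2\E_Nf_r+2\E_{N_*}f_r,\qquad\E_{N_*}f_r\leq C^r/r! .
\]
The degree of $f_r$ is $O(r)$, and its coefficients of total degree $k$ have absolute sum at most $C^r/k!$. Indeed, these properties hold for the truncated coefficients. They are preserved by the boundedly many sums, products, derivatives and integrals that form $f_r$; the constants $\int\psi U_*$ are at most $C^r$ because $\int u^kU_*\leq C^{k+1}k!$.

Hence~\eqref{eq:close} gives $|\E_Nf_r-\E_{N_*}f_r|\leq C^rL^{-1/2}$. Take the least $r$ with $r!\geq L$. Then $C^r=L^{o(1)}$ and $\eta_r^2\leq L^{-1/2+o(1)}$, and~\eqref{eq:point} completes the proof.
\end{proof}

\section{A Recombining Chromosome}\label{sec:arg}

We recall the coalescent with recombination~\cite{Hud}. For a finite set $S$ of sites, the ancestral process is a Markov chain on partitions of $\{1,2,3,4\}\times S$, started from the four blocks $\{i\}\times S$. Every pair of blocks merges at rate $\lambda(t)$. Every block is cut into its left and right parts at rate $\rho\,dx$ at each position $x$ in the span of its sites. The restriction to a subset of the sites is the ancestral process of that subset, and is Markov in the filtration of the larger process.

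Let $\ell_i(x)$ be the length of the branches with $i$ descendants in the tree at $x$. Given the trees, mutations with $i$ carriers form independent Poisson processes with intensities $\mu\ell_i(x)\,dx$. In this section constants may also depend on the integers $k$ and $q$. They are uniform over $N\in\cH$ and $\rho\in[\rho_-,\rho_+]$.

\begin{lemma}\label{lem:smooth}
For $y\in[0,1]^k$ and $i_1,\dots,i_k\in\{1,2,3\}$, the function $h\mapsto\E\prod_{s=1}^k\ell_{i_s}(hy_s)$ is smooth on $[0,1]$, and its $q$th derivative is bounded by $C$ uniformly in $y$.
\end{lemma}

\begin{proof}
The function is the integral over $u\in[0,\infty)^k$ of $\E\prod_sn_s(u_s)$, where $n_s(t)$ counts the lineages at the $s$th site that have $i_s$ descendants at time $t$. There are at most $4k$ blocks. So the recombination part of the generator can be written as $4k\rho h(K-I)$, where $K$ is a stochastic matrix that does not depend on $h$ and preserves the partition at each single site.

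Put $\bar u=\max_su_s$. By Duhamel's formula, the $q$th derivative of the integrand is $(4k\rho)^q$ times an integral, over $q$ times in $[0,\bar u]$, of a signed sum of $2^q$ expectations. Each is the expectation of $\prod_sn_s(u_s)$ for the process with extra steps of $K$ at some of these times. Such steps do not alter the law of the tree at any one site. Looking at a site with $u_s=\bar u$ and using~\eqref{eq:tail}, each expectation is at most $Ce^{-\bar u/N_+}$. The resulting bound $C\bar u^qe^{-\bar u/N_+}$ is integrable.
\end{proof}

Mixing along the genome was studied for constant population size in~\cite{DPP}. We need a bound that is uniform over $\cH$.

\begin{lemma}\label{lem:cov}
Let $Y$ and $Y'$ be products of $k$ factors $\ell_i(x)$, with sites in $S$ and $S'$ respectively. If $\min S'-\max S\geq r\geq1$, then $|\mathrm{Cov}(Y,Y')|\leq C(1+\log r)^{2k+1}/r$.
\end{lemma}

\begin{proof}
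Run the process for $S\cup S'$. Call a block \emph{mixed} if it contains sites of both sets, and let $Z_t$ count the mixed blocks. Each is cut into two unmixed blocks at rate at least $\rho r$. No cut increases $Z_t$. Mergers occur at a bounded rate and increase it by at most one. Therefore $\E Z_t\leq4e^{-\rho rt}+C/r$.

Let $Y_t$ and $Y_t'$ be the conditional expectations of $Y$ and $Y'$ given the process up to time $t$. They are square integrable martingales, bounded by $C(1+t)^k$. The martingale $Y_t$ is a polynomial in the lengths accumulated so far, with coefficients that depend on the current restriction to $S$ and are locally Lipschitz in $t$. So it has locally finite variation, and it jumps only when that restriction jumps. It is constant after the time $\zeta$ at which the last site of $S$ finds its common ancestor. The same holds for $Y_t'$ and $S'$.

It follows that $\mathrm{Cov}(Y,Y')=\E\sum_t\Delta Y_t\,\Delta Y_t'$. The two restrictions jump together only when two mixed blocks merge, which happens at rate at most $CZ_t$. Since $Z_t$ is bounded and $\p(\zeta>t)\leq Ce^{-t/N_+}$, we obtain
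\[
|\mathrm{Cov}(Y,Y')|\leq C\int_0^\infty(1+t)^{2k}\Bigl(e^{-\rho rt}+\min\{1/r,e^{-t/N_+}\}\Bigr)dt .
\]
Splitting the integral at $t=N_+\log r$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arg}]
We may take $L$ to be an integer. Fix $i+j=k\geq1$ and $0<h\leq1$. Evaluate $\Psi_{ij}$, with $\mu h$ in place of $\mu$, on the mutation counts in each window $[x,x+h]$, for $x=0,\dots,L-1$. Let $\widehat\theta(h)$ be the average of the results, and let $\theta(h)$ be its mean.

Given the trees, the window statistics are independent. The conditional mean of each is the homogeneous polynomial~\eqref{eq:F}, evaluated at the averages of $\ell_1,\ell_2,\ell_3$ over the window. By Lemma~\ref{lem:smooth}, $\theta$ extends smoothly to $[0,1]$ with $|\theta^{(q)}|\leq C$. At $h=0$ all sites share one tree, so $\theta(0)=m_{ij}(N)$. Each window statistic has second moment at most $Ch^{-2k}$, by~\eqref{eq:tail} and Jensen's inequality. Applying Lemma~\ref{lem:cov} to nonadjacent windows gives
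\[
\mathrm{Var}\,\widehat\theta(h)\leq C\bigl(h^{-2k}+(1+\log L)^{2k+2}\bigr)/L .
\]

Now extrapolate to zero window length. For $q\geq1$ put $h=L^{-1/(2q)}$ and, provided $qh\leq1$, set
\[
\widehat m_{ij}=\sum_{s=1}^q(-1)^{s-1}\binom qs\widehat\theta(sh).
\]
The bias is, up to sign, a $q$th finite difference of $\theta$, so it is at most $Ch^q=CL^{-1/2}$. The root mean squared error is therefore at most $CL^{-1/2+k/(2q)}$.

For each $i,j,L$, choose the admissible $q$ with the smallest worst-case root mean squared error over $N$ and $\rho$, and call that error $\sigma_{ij}$. Every fixed $q$ is admissible for large $L$, so $\sigma_{ij}\leq L^{-1/2+o(1)}$. Carry out Steps 2 and 3 of Section~\ref{sec:band} with these estimates. Coverage follows from Chebyshev's inequality as before, and the width bound follows from Proposition~\ref{prop:mod} with $\eps=L^{-1/2+o(1)}$.
\end{proof}

\section{Discussion}

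The frequency spectrum can identify an epoch model only after other shapes have been assumed away. Linked mutations in four sequences can exclude those shapes, at a polynomial cost in data. Observing mutations in place of coalescence times changes the width of an assumption-free interval inside an epoch from $L^{-1/2}$ to $L^{-1/6}$.

These are information-theoretic results. We have not tracked the constants, which we expect to grow quickly with the number of epochs, and we give no efficient algorithm for Step 3 of Section~\ref{sec:band}. Panmixia, neutrality and a uniform mutation rate are assumed throughout.

\subsection{Open Problems}

\noindent\textbf{Three sequences.} Two sequences per locus give logarithmic widths at best, and four give polynomial ones. Our proof uses the ratio $6:3$ of successive coalescence rates. Does every epoch model have a certificate based on three sequences?

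\smallskip
\noindent\textbf{Large jumps.} At a small jump the optimal width is of order $L^{-1/10}$. At a large jump we have only placed it between $L^{-1/8}$ and $L^{-1/10}$. Does the exponent depend on the size of the jump?

\smallskip
\noindent\textbf{Recombination as information.} Theorem~\ref{thm:arg} extrapolates recombination away, and our lower bounds concern independent loci only. Can recombination improve the exponents, or allow a single diploid genome to certify every epoch model?

\end{document}
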